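\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\Cc}{\mathscr{C}^\infty_{\mathrm{c}}}
\newcommand{\W}{\mathrm{W}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title[Existence of minimizers by truncation]{A short proof of the existence of minimizers for generalized Lagrangian functionals --- Tangent planes at a truncated limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Tonelli-type theorem of Bourdin, Odzijewicz and Torres for Lagrangian functionals involving a bounded linear operator $K$. The Lagrangian is compared with its tangent plane at a truncation of the weak limit of a minimizing sequence. This plane has a bounded slope, so that passing to the limit only requires the definition of weak convergence. The proof needs no compact embedding, no Mazur lemma and no approximation of the Lagrangian, and the regularity hypothesis of the theorem disappears. The same truncation gives the two variants with partial convexity, without their equicontinuity hypotheses. We also derive briefly the associated Euler--Lagrange equation.
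\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

The fractional calculus of variations, which goes back to Riewe \cite{riewe}, is concerned with functionals containing integrals or derivatives of non-integer order. Several definitions of these operators are in use, see \cite{samko}. They can be handled together by letting the Lagrangian depend on a general linear operator $K$. For kernel operators, necessary optimality conditions were obtained in \cite{omt}, where the existence of minimizers was left open.

After a study of the Caputo case in \cite{bot13}, Bourdin, Odzijewicz and Torres answered this question in \cite[Theorem~1]{bot}, see also \cite[Chapter~4]{odz}. They show that a minimizer exists if the functional is coercive and the Lagrangian is convex and \emph{regular}, which is a list of five integrability conditions. Their proof uses the tangent plane of the Lagrangian at the weak limit of a minimizing sequence. The slope of this plane is unbounded in general. Its four components are then treated one by one, by means of regularity and of a compact Sobolev embedding.

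The theorem can also be reached from the general theory of weak lower semicontinuity, which begins with Tonelli \cite{tonelli}. We refer to \cite{ioffe} for a very general statement and to \cite{rs} for a recent elementary treatment. For a jointly convex integrand, the shortest arguments known to us either combine the lemmas of Fatou and Mazur \cite{brezis,cv} or approximate the integrand by Lipschitz ones \cite{braides}.

The purpose of this note is to avoid all these tools by moving the point of tangency: where the weak limit is large, we replace it by $0$. Truncation is a classical device. Restricting an integral to the set where the limit is bounded is a step in the usual proof of Tonelli's theorem \cite[Section~8.2.2]{evans}, and a similar patching of functions is used by Rockafellar \cite{rock} to compute conjugates of integral functionals. Our contribution is only to observe that, in the setting of \cite{bot}, this device and weak compactness make up the whole proof.

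Section~\ref{sec2} contains the proof and compares it with the earlier ones. The two following sections are complements, in which the other theorems of \cite{bot} are recovered: the Euler--Lagrange equation in Section~\ref{sec3} and the existence under partial convexity in Section~\ref{sec4}. Some extensions are mentioned in Section~\ref{sec5}. No result of \cite{bot} is used.

\section{Existence of minimizers by truncation}
\label{sec2}

We work in the setting of \cite{bot}. Fix $a<b$, $d \in \N^*$ and $1<p,q<\infty$, with conjugate exponents $p'$ and $q'$. Euclidean norms are written $\Vert \cdot \Vert$. The symbols $\CC$, $\Cc$, $\L^r$ and $\W^{1,p}$ stand for the continuous functions on $[a,b]$, the test functions on $(a,b)$, and the Lebesgue and Sobolev spaces on $(a,b)$. Values are in $\R^d$ unless the context indicates another Euclidean space. The data are:
\begin{itemize}
\item a nonempty weakly closed set $\E \subset \W^{1,p}$;
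\item a bounded linear operator $K : \L^p \to \L^q$;
\item a Lagrangian $L : (\R^d)^4 \times [a,b] \to \R$ of class $\CC^1$, whose gradient with respect to $x=(x_1,x_2,x_3,x_4)$ is written $\nabla L = (\partial_1 L,\ldots,\partial_4 L)$.
\end{itemize}
The functional to be minimized on $\E$ is
\begin{equation}
\LL(u) := \int_a^b L(T[u],t) \, dt, \qquad \text{where} \quad T[u] := (u,K[u],\dot{u},K[\dot{u}]).
\end{equation}
Since the interval is bounded, $T$ is a bounded linear operator from $\W^{1,p}$ to $\L^1$.

\subsection{A Tonelli-type theorem without regularity}

We first recall two notions from \cite{bot}.

\begin{definition}
The functional $\LL$ is \emph{coercive} on $\E$ if $\LL(u_n) \to +\infty$ whenever $u_n \in \E$ and $\Vert u_n \Vert_{\W^{1,p}} \to \infty$.
\end{definition}

\begin{definition}
The Lagrangian $L$ is \emph{regular} if, for every $u \in \W^{1,p}$, the functions $L$, $\partial_1 L$, $\partial_2 L$, $\partial_3 L$, $\partial_4 L$ evaluated at $(T[u],t)$ belong respectively to $\L^1$, $\L^1$, $\L^{q'}$, $\L^{p'}$, $\L^{q'}$.
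\end{definition}

Theorem~1 of \cite{bot} is the next statement with the additional hypothesis that $L$ is regular, in which case $\LL$ is finite. Without this hypothesis, the first lines of the proof show that $\LL$ is still well defined, with values in $\R \cup \{+\infty\}$.

\begin{theorem}
\label{thm1}
Suppose that:
\begin{itemize}
\item $x \mapsto L(x,t)$ is convex for every $t \in [a,b]$;
\item the functional $\LL$ is coercive on $\E$.
\end{itemize}
Then $\LL$ attains its infimum over $\E$.
\end{theorem}

We use two textbook results. One is the monotone convergence theorem. The other is that every bounded sequence of $\W^{1,p}$ has a weakly convergent subsequence \cite[Theorem~3.18 and Proposition~8.1]{brezis}.

\begin{proof}
For a bounded measurable function $z : (a,b) \to (\R^d)^4$, set
\begin{equation}
\Lambda_z(u) := \int_a^b L(z,t) + \nabla L(z,t) \cdot (T[u]-z) \, dt .
\end{equation}
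The functions $L(z,t)$ and $\nabla L(z,t)$ are bounded, so $\Lambda_z$ is a continuous affine function on $\W^{1,p}$. By convexity, its integrand is at most $L(T[u],t)$. Hence $\LL$ is well defined and $\Lambda_z \leq \LL$.

Let $m := \inf_\E \LL$. We may suppose that $m<+\infty$. A minimizing sequence is bounded by coercivity, so it has a subsequence $(u_n)$ converging weakly to some $\bar{u} \in \E$. By the definition of weak convergence,
\begin{equation}
\label{key}
\Lambda_z(\bar{u}) = \lim_{n \to \infty} \Lambda_z(u_n) \leq \lim_{n \to \infty} \LL(u_n) = m .
\end{equation}

Let $w := T[\bar{u}]$ and $R \in \N$. Choose $z=w$ where $\Vert w \Vert \leq R$, and $z=0$ elsewhere. The integrand of $\Lambda_z(\bar{u})$ equals $L(w,t)$ on the first set, and equals $L(0,t)+\nabla L(0,t) \cdot w \leq L(w,t)$ on the second. It therefore increases to $L(w,t)$ as $R \to \infty$. By monotone convergence, \eqref{key} gives $\LL(\bar{u}) \leq m$.
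\end{proof}

If regularity is kept as a hypothesis, one may even stop at \eqref{key}. Indeed, H\"older's inequality and the continuous inclusion $\W^{1,p} \subset \L^\infty$ then show that $\Lambda_z$ is also a continuous affine minorant of $\LL$ for $z=T[\bar{u}]$, and for this choice $\Lambda_z(\bar{u})=\LL(\bar{u})$. This variant is the argument of \cite{bot} with the compact embedding removed.

\subsection{Comparison with earlier proofs}

All the proofs start by extracting a weak limit $\bar{u}$. They differ in what is needed afterwards to obtain $\LL(\bar{u}) \leq m$.
\begin{itemize}
\item The proof of \cite{bot} uses the five regularity conditions, the compactness of the embedding of $\W^{1,p}$ in $\CC$, and four convergences, two strong and two weak, each paired with its own exponent. Above, the four arguments of $L$ are never separated, and the only pairing is between $\L^1$ and $\L^\infty$.
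\item The convex-analytic proof subtracts an affine minorant, passes to almost everywhere convergent subsequences and applies Fatou's lemma, see \cite[Lemma~3.7]{cv}. This gives lower semicontinuity for the norm, which Mazur's theorem transfers to the weak topology \cite[Corollary~3.9]{brezis}. Above, neither stage occurs, since only affine functions are evaluated along the sequence.
\item The proof in \cite[Section~2.1]{braides} is the closest to ours, as it also relies on bounded slopes and monotone convergence. It obtains these slopes by building an increasing sequence of smooth Lipschitz convex integrands, through inf-convolution and mollification. Above, $L$ is left unchanged.
\item The proof in \cite[Section~8.2.2]{evans} discards the set where the limit is large, which requires a Lagrangian bounded from below. It also calls on a compact embedding and on Egorov's theorem. Above, the tangent plane at $0$ takes care of this set.
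\end{itemize}
The last three arguments were designed for wider classes of integrands (nonsmooth or partially convex), and they too can be adapted to dispense with regularity. Moreover, the proof of \cite{bot} is already brief. For Theorem~\ref{thm1}, the gain thus lies mainly in the number of tools and verifications. It is also felt in applications, since the growth estimates by which regularity is checked in \cite[Section~2.2]{bot} are no longer needed for existence.

\begin{example}
\label{ex1}
Let $\E = \{ u \in \W^{1,p}, \; u(a)=u_0 \}$ with $u_0 \in \R^d$, and let $L(x,t) = \exp(\Vert x_3 \Vert^2 + \Vert x_4 \Vert^2)$. This Lagrangian is convex and bounded from below by a positive multiple of $\Vert x_3 \Vert^p$, so $\LL$ is coercive on $\E$ by Poincar\'e's inequality. Theorem~\ref{thm1} applies for every $K$, and the minimum is finite because $\LL(u_0)=b-a$. Yet $L$ is not regular, since $\LL(u)=+\infty$ when $\Vert \dot{u}(t) \Vert = (t-a)^{-1/(2p)}$.
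\end{example}

\section{The necessary optimality condition}
\label{sec3}

In \cite[Theorem~2]{bot}, the Euler--Lagrange equation is proved under the following growth assumption. The norms of $L$, $\partial_1 L,\ldots,\partial_4 L$ are bounded by finite sums of monomials $\Vert x_2 \Vert^{d_2} \Vert x_3 \Vert^{d_3} \Vert x_4 \Vert^{d_4}$, with coefficients continuous in $(x_1,t)$ and nonnegative exponents such that $d_2/q+d_3/p+d_4/q \leq 1/M$, where $M=1,1,q',p',q'$ respectively. Such a monomial is at most $\rho(x)^{1/M}$, where
\begin{equation}
\rho(x) := 1+\Vert x_2 \Vert^q+\Vert x_3 \Vert^p+\Vert x_4 \Vert^q .
\end{equation}
The assumption thus provides a continuous function $c=c(x_1,t)$ such that
\begin{equation}
\label{growth}
\vert L \vert + \Vert \partial_1 L \Vert \leq c\rho, \qquad
\Vert \partial_2 L \Vert + \Vert \partial_4 L \Vert \leq c\rho^{1/q'}, \qquad
\Vert \partial_3 L \Vert \leq c\rho^{1/p'} .
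\end{equation}
These bounds imply that $L$ is regular, because every $u \in \W^{1,p}$ is continuous and has $\rho(T[u]) \in \L^1$.

We call $u$ a \emph{critical point} if, for every $v \in \Cc$, the function $h \mapsto \LL(u+hv)$ has derivative zero at $h=0$. We write $K^* : \L^{q'} \to \L^{p'}$ for the adjoint of $K$.

\begin{theorem}
\label{thm2}
Suppose that $L$ satisfies \eqref{growth}, or that $L$ is regular and convex in $x$. Then the critical points of $\LL$ are exactly the functions $u \in \W^{1,p}$ satisfying, in the sense of distributions,
\begin{equation}
\label{gel}\tag{GEL}
\frac{d}{dt} \big( \partial_3 L + K^*[\partial_4 L] \big) = \partial_1 L + K^*[\partial_2 L],
\end{equation}
with the derivatives of $L$ evaluated at $(T[u],t)$.
\end{theorem}

The right-hand side is integrable. Hence \eqref{gel} means that the expression in parentheses has an absolutely continuous representative for which the equation holds almost everywhere \cite[Section~8.2]{brezis}. This is the form obtained in \cite{bot}.

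\begin{proof}
Fix $u \in \W^{1,p}$ and $v \in \Cc$. For $0<\vert h \vert \leq 1$, let
\begin{equation}
\Delta_h := \frac{L(T[u]+hT[v],t)-L(T[u],t)}{h}.
\end{equation}
In the convex case, $\Delta_{-1} \leq \Delta_h \leq \Delta_1$ and both bounds are integrable. Under \eqref{growth}, set $g := \rho(T[u])+\rho(T[v]) \in \L^1$. Uniformly for $\vert s \vert \leq 1$, the function $c(u+sv,t)$ is bounded and $\rho(T[u]+sT[v]) \leq 2^{p+q} g$. The four components of $T[v]$ are bounded in norm by $\Vert v \Vert_{\L^\infty}$, $g^{1/q}$, $g^{1/p}$ and $g^{1/q}$. The mean value theorem then gives $\vert \Delta_h \vert \leq Cg$, with a constant $C$ independent of $h$.

In both cases, dominated convergence yields
\begin{equation}
\frac{d}{dh} \LL(u+hv) \Big\vert_{h=0}
= \int_a^b \nabla L \cdot T[v] \, dt
= \int_a^b \big( \partial_1 L + K^*[\partial_2 L] \big) \cdot v + \big( \partial_3 L + K^*[\partial_4 L] \big) \cdot \dot{v} \, dt .
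\end{equation}
The vanishing of the last integral for all $v \in \Cc$ is the definition of \eqref{gel}.
\end{proof}

\begin{corollary}
In the situation of Theorem~\ref{thm1}, let $\bar{u}$ be a minimizer. Suppose that $L$ is regular and that, for each $v \in \Cc$, we have $\bar{u}+hv \in \E$ when $\vert h \vert$ is small. Then $\bar{u}$ satisfies \eqref{gel}.
\end{corollary}

\begin{proof}
The function $h \mapsto \LL(\bar{u}+hv)$ has a local minimum at $0$, where it is differentiable by the previous proof. So $\bar{u}$ is a critical point.
\end{proof}

This contains \cite[Corollary~1]{bot}, with regularity in place of the growth assumption.

\section{Improvements under partial convexity}
\label{sec4}

Theorems~3 and~4 of \cite{bot} do not require convexity in $x_1$ and in $(x_1,x_2)$ respectively. Besides regularity, they assume that $L$ is uniformly equicontinuous in these variables while the other ones range over the whole space. Our points of tangency stay in a bounded set, where uniform continuity is automatic. Both assumptions can therefore be dropped.

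Fix $j \in \{1,2\}$. We split $x=(y,\xi)$, with $y \in (\R^d)^j$ and $\xi \in (\R^d)^{4-j}$, and accordingly $T[u]=(Y[u],X[u])$.

\begin{theorem}
\label{thm3}
Suppose that:
\begin{itemize}
\item either $j=1$, or $j=2$ and $K$ is also bounded from $\CC$ to $\CC$;
\item $\xi \mapsto L(y,\xi,t)$ is convex for every $(y,t)$;
\item the functional $\LL$ is coercive on $\E$.
\end{itemize}
Then $\LL$ attains its infimum over $\E$.
\end{theorem}

\begin{proof}
For a continuous function $y$ and a bounded measurable function $z$, the formula
\begin{equation}
\Lambda_{y,z}(u) := \int_a^b L(y,z,t) + \nabla_\xi L(y,z,t) \cdot (X[u]-z) \, dt
\end{equation}
defines a continuous affine function on $\W^{1,p}$. Since $Y[u]$ is continuous, convexity shows as before that $\LL(u)$ is well defined and that $\Lambda_{Y[u],z}(u) \leq \LL(u)$.

Take $m$, $(u_n)$ and $\bar{u}$ as in the proof of Theorem~\ref{thm1}. The embedding of $\W^{1,p}$ in $\CC$ is compact \cite[Theorem~8.8]{brezis}, so $y_n := Y[u_n]$ converges uniformly to $\bar{y} := Y[\bar{u}]$. Fix $z$. The functions $L$ and $\nabla_\xi L$ are uniformly continuous on compact sets and $(X[u_n])$ is bounded in $\L^1$. Hence $\Lambda_{y_n,z}(u_n)-\Lambda_{\bar{y},z}(u_n) \to 0$, and
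\begin{equation}
\Lambda_{\bar{y},z}(\bar{u}) = \lim_{n \to \infty} \Lambda_{\bar{y},z}(u_n) = \lim_{n \to \infty} \Lambda_{y_n,z}(u_n) \leq m .
\end{equation}
Let $w := X[\bar{u}]$, and choose $z=w$ where $\Vert w \Vert \leq R$ and $z=0$ elsewhere. Since $L(\bar{y},0,t)+\nabla_\xi L(\bar{y},0,t) \cdot w \leq L(\bar{y},w,t)$, the integrand of $\Lambda_{\bar{y},z}(\bar{u})$ increases to $L(\bar{y},w,t)$ as $R \to \infty$. Monotone convergence gives $\LL(\bar{u}) \leq m$.
\end{proof}

\begin{example}
Take $p=q=2$, the set $\E$ of Example~\ref{ex1}, and the Riemann--Liouville integral $K=I^{1-\alpha}_{a+}$ with $0<\alpha<1$. This operator is bounded on $\L^2$ and on $\CC$, see \cite{samko}, and $K[\dot{u}]$ is the Caputo derivative of order $\alpha$. Theorem~\ref{thm3} applies with $j=2$ to
\begin{equation}
L(x,t) = \big( 2+\sin(x_1 \cdot x_2) \big) \Vert x_3 \Vert^2 + \Vert x_4 \Vert^2 .
\end{equation}
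The equicontinuity assumption of \cite{bot} fails here, because the factor $\Vert x_3 \Vert^2$ is unbounded.
\end{example}

\section{Conclusion and perspectives}
\label{sec5}

The proof of Theorem~\ref{thm1} uses nothing about $\W^{1,p}$ except its reflexivity, and nothing about $T$ except that it is linear and bounded with values in $\L^1$. It therefore applies word for word to any reflexive Banach space and any bounded linear operator from this space to $\L^1(a,b;\R^N)$. This covers the exponent $q=1$, as well as two extensions suggested at the end of \cite{bot}, namely derivatives of higher order and several operators $K_1,K_2,\ldots$. For a convex Lagrangian of class $\CC^1$ and a nonempty weakly closed set $\E$, coercivity is in each case the only hypothesis left to check.

\end{document}
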